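# Sharp dependence exponents for Gaussian maxima with applications to global tests based on Hotelling's $T^2$-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Shao (2013) calibrated the maximum of $m$ Hotelling $T^2$-statistics by a Poisson approximation. When each statistic depends on $O(m^\rho)$ others and correlations are at most $r$, their error bound contains the term $m^{\rho-(1-r)/(1+r)+\epsilon}$. We find the worst-case effect of such dependence up to factors $m^{o(1)}$, assuming fixed dimension, bounded standardized third moments, comparable sample sizes and $\log m=o(n^{1/3})$. Their exponent cannot be improved for $\rho\le(1-r)/(1+r)^2$. For larger $\rho<1-r$, the worst error due to dependence is $m^{-J+o(1)}$ with $J=(\sqrt{1-r}-\sqrt\rho)^2/r$. For $1-r<\rho<1$, the same expression is the smallest possible size of the test. The last result rests on a sharp lower bound of Sudakov type. If $m$ jointly normal standard variables have correlations at most $r$, each has $O(m^\rho)$ correlations above any fixed positive level, and $1-r\le\rho<1$, then their expected maximum is at least $\{\sqrt{r(1-\rho)}+\sqrt{(1-r)\rho}-o(1)\}\sqrt{2\log m}$. Equicorrelated blocks attain all these bounds.

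*Key words:* Gaussian maxima, global tests, Hotelling's $T^2$-statistic, hypercontractivity, Poisson approximation, small-set expansion.

## 1. Introduction

Suppose that $m$ random vectors of a fixed dimension $d$ are observed in two independent samples, of sizes $n_1$ and $n_2$, and that one wishes to test the equality of their means,
$$H_0:\ \mu_{1i}=\mu_{2i}\quad\text{for all }1\le i\le m.$$
Let $n=n_1+n_2$, let $T_{ni}^2$ be the two-sample Hotelling statistic of the $i$th vector, and let $F_{n_1,n_2}(y)$ be its upper tail probability for standard normal data. The test $\Phi^*_\alpha$ of Liu and Shao (2013) rejects when
$$\max_{1\le i\le m}T_{ni}^2\ge y_n(\alpha),\qquad\text{where }\exp\{-mF_{n_1,n_2}(y_n(\alpha))\}=1-\alpha .$$

This critical value treats the statistics as independent, which is unrealistic in the brain imaging and genetic studies that motivated the test. Liu and Shao therefore let each statistic depend on $O(m^\rho)$ others, with correlations bounded by $r$ outside an exceptional set of $O(m^\xi)$ indices. Under $(3+\delta)$th moments and a structural condition, they proved that for $\rho<(1-r)/(1+r)$ the size differs from $\alpha$ by at most
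$$C\Big\{\sqrt{(\log m)^5/n}+m^{\rho-(1-r)/(1+r)+\epsilon}+m^{\xi-1}\log m\Big\}.\tag{1.1}$$

The marginal tails behind the first term are now well understood. Liu, Shao, Shi and Xu (2026) and Jing, Liu, Wang and Zhou (2026) proved the moderate deviation theorem under a third moment, the former with a sharp error bound.

The second term counts dependent pairs of exceedances, as in Berman (1964) and Arratia, Goldstein and Gordon (1989). Counting pairs is known to be wasteful in particular models. These include the generalized random energy model [Derrida (1985), Bovier and Kurkova (2004)] and its nonhierarchical version [Bolthausen and Kistler (2006)]. For a triangular Gaussian field with $\rho=1/2$, Heiny, Jiang, Pham and Qi (2026) obtained the Gumbel limit for every fixed $r<1/2$, whereas counting pairs stops at $r=1/3$. All of these fields are explicit sums of independent factors. The assumptions behind (1.1) provide no such factors, which raises the question:

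> how much harm can dependence do when only $r$ and $\rho$ are known?

For $0<r<1$ and $0\le\rho<1$, put
$$J(r,\rho)=\begin{cases}\dfrac{1-r}{1+r}-\rho,&\rho\le\dfrac{1-r}{(1+r)^2},\\[3mm]\dfrac{(\sqrt{1-r}-\sqrt\rho)^2}{r},&\rho>\dfrac{1-r}{(1+r)^2}.\end{cases}\tag{1.2}$$
Assuming bounded standardized third moments, $n_1\asymp n_2$ and $\log m=o(n^{1/3})$, we prove the following.

- If $\rho<1-r$, the largest error that dependence can cause is $m^{-\min\{J(r,\rho),\,1-\xi\}+o(1)}$.
- If $\rho>1-r$, the smallest possible size of $\Phi^*_\alpha$ at a fixed nominal level is $m^{-J(r,\rho)+o(1)}$.

The extremal examples are simple. The work lies in showing that no arrangement of overlapping neighborhoods is worse. Our main tool reduces sums over correlated pairs to sums within sets of size $O(m^\rho)$. Combined with hypercontractivity, it also gives a sharp lower bound for Gaussian maxima.

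Section 2 states that bound, together with an example limiting its extension. Section 3 treats the global test, and Section 4 contains the proofs.

## 2. A sharp lower bound for Gaussian maxima

Let $W_1,\dots,W_m$ be jointly normal with mean zero, variance one and correlations $\sigma_{ij}$. Their joint law may change with $m$. Throughout, $0<r<1$ and $0\le\rho<1$ are fixed. We use the following sparsity condition.

**(S)** $\sigma_{ij}\le r$ for $i\ne j$, and for every fixed $\delta>0$,
$$\max_i\operatorname{Card}\{j:\sigma_{ij}>\delta\}=O(m^\rho).$$

The second requirement holds if the largest eigenvalue of $(\sigma_{ij})$ is $O(m^\rho)$, because that eigenvalue bounds $\sum_j\sigma_{ij}^2$.

The *block model* divides the indices into blocks of size $\max\{2,\lfloor m^\rho\rfloor\}$, the last possibly smaller, and sets
$$W_i=\sqrt r\,G'_{b(i)}+\sqrt{1-r}\,G_i .\tag{2.1}$$
Here $b(i)$ is the block containing $i$, and all $G'_b,G_i$ are independent standard normal. Define
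$$\beta(r,\rho)=\begin{cases}1,&\rho\le1-r,\\ \sqrt{r(1-\rho)}+\sqrt{(1-r)\rho},&\rho\ge1-r.\end{cases}$$

**Theorem 2.1.** *Assume* (S). *Then, as $m\to\infty$,*
$$\mathsf E\max_iW_i\ge\{\beta(r,\rho)+o(1)\}\sqrt{2\log m}.\tag{2.2}$$
*If in addition $\rho>1-r$, $\beta(r,\rho)\le x\le\sqrt{\rho/(1-r)}$ and $u=(x+o(1))\sqrt{2\log m}$, then*
$$\mathsf P\Big(\max_iW_i\ge u\Big)\ge m^{-I(x)+o(1)},\qquad I(x)=\frac{(x-\sqrt{(1-r)\rho})^2}{r}-(1-\rho).\tag{2.3}$$
*Both relations hold with equality in the block model.*

Note that $I(1)=J(r,\rho)$.

**Remark 2.1.** Slepian's (1962) inequality gives (2.2) with the constant $\sqrt{1-r}$, which is sharp without sparsity; see Lopes and Yao (2022) for the corresponding lower tail. Passing to a nearly uncorrelated subfamily gives $\sqrt{1-\rho}$. Gao and Stoev (2020) treat $\rho=0$, and Hartigan (2014) gives bounds involving the smallest eigenvalue. At $r=\rho=3/4$, the two elementary constants equal $1/2$, while the optimal one is $\sqrt3/2$.

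By Theorem 2.1, having $m^{1-r}$ neighbors of correlation at most $r$ does not lower the maximum to first order. In the generalized random energy model this rule applies level by level: it suffices to have at most $m^{1-s}$ neighbors of correlation at least $s$, for every $s$. For general arrays the level-by-level rule is false.

**Theorem 2.2.** *There are $c>0$ and, for all large $m$, jointly normal standard variables $W_1,\dots,W_m$ such that*
$$\max_i\operatorname{Card}\{j\ne i:|\sigma_{ij}|\ge s\}\le m^{0.97-s}\quad\text{for all }0<s\le1,$$
*and yet $\mathsf E\max_i|W_i|\le(1-c)\sqrt{2\log m}$.*

## 3. Global testing

The two independent samples consist of i.i.d. copies of $(X^1,\dots,X^m)$ and of $(Y^1,\dots,Y^m)$. The vectors $X^i,Y^i\in\mathbb R^d$ have positive definite covariance matrices $\Sigma_{i1},\Sigma_{i2}$. With $V_{i1},V_{i2}$ the sample covariance matrices (divisors $n_1,n_2$),
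$$T_{ni}^2=(\bar X^i-\bar Y^i)'(V_{i1}/n_1+V_{i2}/n_2)^{-1}(\bar X^i-\bar Y^i),$$
and $T_{ni}^2=0$ if the inverse does not exist. Let $\Sigma_i=\Sigma_{i1}+(n_1/n_2)\Sigma_{i2}$ and
$$\Gamma_{ij}=\Sigma_i^{-1/2}\Big\{\operatorname{Cov}(X^i,X^j)+\frac{n_1}{n_2}\operatorname{Cov}(Y^i,Y^j)\Big\}\Sigma_j^{-1/2}.$$
Let $\Lambda(r)$ be the set of $i$ for which the spectral norm $\|\Gamma_{ij}\|$ exceeds $r$ for some $j\ne i$. The dimension $d$ is fixed, $m\to\infty$ with $n$, and the distributions may vary with $n$.

**(C1)** $\operatorname{Card}\Lambda(r)=O(m^\xi)$ for some $0\le\xi<1$. There are sets $\mathcal B_i\ni i$ with $\max_i\operatorname{Card}\mathcal B_i=O(m^\rho)$ such that $T_{ni}^2$ is independent of $(T_{nj}^2:j\notin\mathcal B_i)$.

**(C2)** $n_1\asymp n_2$, $\log m=o(n^{1/3})$, and
$$\max_i\big\{\mathsf E\|\Sigma_{i1}^{-1/2}(X^i-\mu_{1i})\|^3+\mathsf E\|\Sigma_{i2}^{-1/2}(Y^i-\mu_{2i})\|^3\big\}=O(1).$$

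Condition (C1) is the dependence condition behind (1.1), with its restriction on $\rho$ removed. We write $J=J(r,\rho)$.

### 3.1. The convergence rate for $\rho<1-r$

To separate the effect of dependence from that of the marginal laws, let $\lambda_n(y)=\sum_i\mathsf P(T_{ni}^2\ge y)$.

**Theorem 3.1.** *Under $H_0$,* (C1) *and* (C2), *if $\rho<1-r$, then*
$$\sup_y\Big|\mathsf P\Big(\max_iT_{ni}^2<y\Big)-e^{-\lambda_n(y)}\Big|\le m^{-\min\{J,1-\xi\}+o(1)}.\tag{3.1}$$
*If also $d\ge2$, then*
$$\sup_y\Big|\mathsf P\Big(\max_iT_{ni}^2<y\Big)-e^{-mF_{n_1,n_2}(y)}\Big|\le C\sqrt{\frac{(\log m)^3}{n}}+m^{-\min\{J,1-\xi\}+o(1)},\tag{3.2}$$
*and hence the right side of* (3.2) *bounds $|\mathsf P(\Phi^*_\alpha=1)-\alpha|$.*

The first term in (3.2) comes from the marginal estimate of Liu, Shao, Shi and Xu (2026), which we use nowhere else.

### 3.2. The size for $\rho>1-r$

**Theorem 3.2.** *Under $H_0$,* (C1) *and* (C2), *if $\rho>1-r$, then for fixed $0<\alpha<1$ and $\epsilon>0$,*
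$$\mathsf P(\Phi^*_\alpha=1)\ge m^{-J+o(1)},\qquad \mathsf P\Big(\max_iT_{ni}^2\ge\{2\beta(r,\rho)^2-\epsilon\}\log m\Big)\to1.$$

### 3.3. Optimality

**Theorem 3.3.** *Fix $d\ge1$, $0\le\xi<1$ and $0<\alpha<1$. Let $n_1\asymp n_2$, $m\to\infty$ and $\log m=o(n^{1/3})$. For each $r$ and each $\rho\ne1-r$ there are normal populations, the same in both samples, that satisfy* (C1), (C2) *and $\lambda_n=mF_{n_1,n_2}$, and for which the following holds.*

(i) *If $\rho<1-r$, then $\alpha-\mathsf P(\Phi^*_\alpha=1)=m^{-\min\{J,1-\xi\}+o(1)}$.*

(ii) *If $\rho>1-r$, then $\mathsf P(\Phi^*_\alpha=1)=m^{-J+o(1)}$, and $\max_iT_{ni}^2/\log m\to2\beta(r,\rho)^2$ in probability.*

**Remark 3.1.** On the second branch of (1.2),
$$J-\Big(\frac{1-r}{1+r}-\rho\Big)=\frac{1+r}{r}\Big(\sqrt\rho-\frac{\sqrt{1-r}}{1+r}\Big)^2>0.$$
Thus the exponent of the second term of (1.1) is optimal exactly when $\rho\le(1-r)/(1+r)^2$. Since the examples are normal, stronger moment conditions cannot improve $J$. Liu and Shao define $\Lambda(r)$ with a weak inequality; by continuity of $J$, this does not affect the exponents. We do not determine the factors $m^{o(1)}$ or the behavior of the size at $\rho=1-r$.

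## 4. Proof of main results

We write $L=\log m$, and $|\mathcal I|$ for the cardinality of a set. For weights $w_{ij}$, let $w(\mathcal I,\mathcal I')=\sum_{i\in\mathcal I,j\in\mathcal I'}w_{ij}$.

### 4.1. Proof of Theorem 2.1

The following localization inequality is proved in the next subsection. It is inspired by the theorem of Arora, Barak and Steurer (2015) that a graph with many large eigenvalues has a small set that expands poorly.

**Proposition 4.1.** *Let $v_1,\dots,v_m$ be unit vectors in a Hilbert space, $0<\kappa\le1$, and $k\ge2$ an even integer. Suppose that each $i$ has at most $D$ indices $j$ with $\langle v_i,v_j\rangle>\kappa^k/3$. Let $w_{ij}=w_{ji}\ge0$ satisfy $w(\mathcal I,\mathcal I)\le\theta|\mathcal I|$ whenever $|\mathcal I|\le2D$. Then*
$$\sum_{i,j:\ \langle v_i,v_j\rangle\ge\kappa}w_{ij}\le12k\kappa^{-k}D^{1/k}\theta m.\tag{4.1}$$

In our applications $\kappa$ is fixed and $D=O(m^\rho)$ for every fixed $k$. Since $k$ is arbitrary, the bound then reads $\theta m^{1+o(1)}$.

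We use it to control the growth of the Laplace transform of the maximum, and then integrate as in Herbst's argument [Ledoux (2001)]. Applying hypercontractivity to the gradient of a maximum is an idea from the theory of superconcentration [Chatterjee (2014), Tanguy (2015)].

Condition (S) persists when $\rho$ is increased, so in proving (2.2) we may assume $\rho\ge1-r$. Put
$$H(a)=\max\{0,\ ra^2-(1-\rho),\ a^2-1\}=(ra^2-1+\rho)_++((1-r)a^2-\rho)_+ .$$
For $A\ge\sqrt{\rho/(1-r)}$, integration gives
$$\int_0^AH(a)a^{-2}\,da=A+A^{-1}-2\beta(r,\rho).\tag{4.2}$$
Fix such an $A$ and integers $p,N\ge2$. Let $a_0=2^{-p}A$ and $\mathcal G=\{a_02^{k/N}:0\le k\le pN\}$. Below, $C$ depends only on $A$ and $p$, and $o(1)$ refers to $m\to\infty$ with $\mathcal G$ fixed.

*Step 1: a balanced subfamily.* For a nonempty index set $\mathcal S$, define
$$M_{\mathcal S}=L^{-1}\log\sum_{i\in\mathcal S}e^{LW_i},\qquad\Psi_{\mathcal S}(a)=\mathsf Ee^{a\sqrt{2L}M_{\mathcal S}}.$$
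Since $0\le M_{\mathcal S}-\max_{i\in\mathcal S}W_i\le1$, we have $m^{a^2}\le\Psi_{\mathcal S}(a)\le m^{1+a^2+o(1)}$. Choose $\mathcal S$ to minimize
$$|\mathcal S|^{-L}\prod_{a\in\mathcal G}\Psi_{\mathcal S}(a).$$
Comparison with the full index set gives $(m/|\mathcal S|)^L\le e^{O(L)}$, so $m/|\mathcal S|$ is bounded. From now on we use only indices in $\mathcal S$ and drop the subscript.

Let $\pi_i=e^{L(W_i-M)}$. For large $m$, deleting $i$ multiplies $e^{a\sqrt{2L}M}$ by
$$(1-\pi_i)^{a\sqrt{2/L}}\le1-a\sqrt{2/L}\,\pi_i .$$
Deletion decreases every factor $\Psi(a)$. By minimality, each factor retains at least the fraction $(1-1/|\mathcal S|)^L\ge1-L/|\mathcal S|$ of its value. Hence
$$\mathsf E\big[e^{a\sqrt{2L}M}\pi_i\big]\le m^{-1+o(1)}\Psi(a)\qquad(i\in\mathcal S,\ a\in\mathcal G).\tag{4.3}$$
Define $\phi$ by $\Psi(a)=m^{a\phi(a)}$, and let $e_m=\mathsf E\max_{i\le m}W_i/\sqrt{2L}$. The variable $M$ is a 1-Lipschitz function of a standard normal vector, so Gaussian concentration gives
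$$a\le\phi(a)\le2e_m+a+o(1).\tag{4.4}$$

*Step 2: two correlated copies.* Fix $a\in\mathcal G$ with $a\ge2a_0$, and set
$$\epsilon=2^{1/N}-1,\qquad b=\frac a{1+\epsilon},\qquad t=\frac{1-\epsilon}{1+\epsilon},\qquad h=\log\frac1t=2\epsilon+O(\epsilon^3).$$
Let $f(W)=e^{a\sqrt{2L}M/2}$ and $W^s=sW+\sqrt{1-s^2}\,W'$, where $W'$ is an independent copy of $W$. Define the symmetric weights and their sums
$$w_{ij}(s)=\mathsf E[(f\pi_i)(W)\,(f\pi_j)(W^s)],\qquad K(s)=\sum_{i,j}w_{ij}(s),\qquad\Delta(s)=\sum_iw_{ii}(s).$$
Then $K(s)=\mathsf Ef(W)f(W^s)$, so $K(0)=m^{a\phi(a/2)}$ and $K(1)=m^{a\phi(a)}$. Gaussian integration by parts gives
$$K'(s)=\frac{a^2L}2\sum_{i,j}\sigma_{ij}w_{ij}(s).\tag{4.5}$$

Nelson's (1973) hypercontractive inequality states that $\mathsf Eg(W)g(W^s)\le\|g\|_{1+s}^2$. Apply it to $g=f\sum_{i\in\mathcal I}\pi_i$. We have $f^{1+t}=e^{b\sqrt{2L}M}$ and $2/(1+t)=1+\epsilon$, so (4.3) gives, uniformly in $s\le t$ and $\mathcal I$,
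$$\sum_{i,j\in\mathcal I}w_{ij}(s)\le\Big(\mathsf Ef^{1+t}\sum_{i\in\mathcal I}\pi_i\Big)^{1+\epsilon}\le m^{a\phi(b)+o(1)}\Big(\frac{|\mathcal I|}m\Big)^{1+\epsilon}.\tag{4.6}$$
Proposition 4.1, with $v_i=W_i\in L^2$, now shows that for every fixed $\kappa>0$ and all $s\le t$,
$$K'(s)\le\frac{a^2L}2\Big\{\kappa K(s)+m^{a\phi(b)-(1-\rho)\epsilon+o(1)}\Big\}.$$
By Gronwall's inequality, and since $\kappa$ is arbitrary,
$$K(t)\le m^{o(1)}\max\big\{m^{a\phi(a/2)},\ m^{a\phi(b)-(1-\rho)\epsilon}\big\}.\tag{4.7}$$
Applying (4.6) to singletons also gives
$$\Delta(t)\le m^{a\phi(b)-\epsilon+o(1)}.\tag{4.8}$$

*Step 3: a recursion.* We claim that
$$\phi(a)\le\max\Big\{\phi(a/2)+\frac CN,\ \ \phi(b)+\frac{\epsilon H(a)}a+\frac C{N^2}\Big\}+o(1).\tag{4.9}$$
If $K(1)\le Lm^{a^2h/2}\Delta(t)$, this follows from (4.8) and $a^2-1\le H(a)$.

Suppose instead that $K(1)>Lm^{a^2h/2}\Delta(t)$. By the Hermite expansion, $\Delta$ is a power series with nonnegative coefficients. Hölder's inequality and $\Delta(1)\le K(1)$ give $\Delta(t^z)\le K(1)^{1-z}\Delta(t)^z$ for $0\le z\le1$. By (4.5), $K(t^z)\ge K(1)m^{-a^2hz/2}$. Therefore
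$$\Delta(t^z)/K(t^z)\le L^{-z}.$$
Since $\sigma_{ij}\le r$ off the diagonal, (4.5) also gives $(\log K)'\le(a^2L/2)(r+\Delta/K)$. Integrating over $[t,1]$, we obtain
$$K(1)\le m^{ra^2h/2+o(1)}K(t).$$
Together with (4.7) and $ra^2-(1-\rho)\le H(a)$, this proves (4.9).

*Step 4: integration.* Use (4.4) for $k<N$ and (4.9) for $k\ge N$. Induction on $k$ gives
$$\phi(a_02^{k/N})\le2e_m+2a_0+\sum_{a\in\mathcal G,\ a\le a_02^{k/N}}\frac{\epsilon H(a)}a+\frac{Ck}{N^2}+o(1).$$
Take $k=pN$ and recall that $\phi(A)\ge A$. Let $m\to\infty$ and then $N\to\infty$. The sum tends to the integral in (4.2), so
$$\liminf_{m\to\infty}2e_m\ge2\beta(r,\rho)-A^{-1}-2a_0.$$
Letting $p\to\infty$ and then $A\to\infty$ proves (2.2).

*The tail bound.* Fix $j>I(x)$; note that $I(x)\ge0$. The union of $\lceil m^j\rceil$ independent copies of the array satisfies (S) with $\rho/(1+j)$ in place of $\rho$. For every $\rho'$ we have $\beta(r,\rho')\ge\sqrt{r(1-\rho')}+\sqrt{(1-r)\rho'}$. So by (2.2), the expected maximum of the union is at least
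$$\big\{\sqrt{r(1+j-\rho)}+\sqrt{(1-r)\rho}+o(1)\big\}\sqrt{2L}.$$
The constant in braces exceeds $x$. By concentration, this maximum exceeds $u$ with probability tending to one. Thus $\lceil m^j\rceil\,\mathsf P(\max_iW_i\ge u)\ge1/2$ for large $m$, and (2.3) follows.

*The block model.* For $\rho\le1-r$, equality in (2.2) follows from $\mathsf E\max_iW_i\le\sqrt{2L}$. Let $\rho>1-r$ and $\lambda_0=\sqrt{2\rho L}$. The maximum $M^*$ of at most $m^\rho$ standard normal variables satisfies $\mathsf Ee^{\lambda_0M^*}\le e^{\lambda_0^2}$. By Jensen's inequality, $\mathsf Ee^{\lambda M^*}\le e^{\lambda\lambda_0}$ for $0\le\lambda\le\lambda_0$. Summing over blocks gives
$$\mathsf Ee^{a\sqrt{2L}\max_iW_i}\le m^{1-\rho+ra^2+2a\sqrt{(1-r)\rho}+o(1)},\qquad0<a\le\sqrt{\rho/(1-r)}.\tag{4.10}$$
Jensen's inequality with $a=\sqrt{(1-\rho)/r}$ gives equality in (2.2). Markov's inequality with $a=(x-\sqrt{(1-r)\rho})/r$ gives equality in (2.3). ∎

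### 4.2. Proof of Proposition 4.1

Replace $w_{ij}$ by zero when $\langle v_i,v_j\rangle<\kappa$, and write $\sum w_{ij}=2am$. We may assume $a>0$. Successively delete any index whose row sum over the remaining indices is less than $a$. Each deletion removes weight less than $2a$, so a nonempty set $\mathcal V$ remains, on which all row sums $w_i$ are at least $a$.

The kernel $P(i,j)=w_{ij}/w_i$ on $\mathcal V$ is reversible. Let $(i_l)$ be its Markov chain, started from the stationary law proportional to $w_i$. By the spectral theorem, $\mathsf E\langle v_{i_0},v_{i_l}\rangle$ is the $l$th moment of a probability measure on $[-1,1]$. The first moment is at least $\kappa$, and $k$ is even, so the $k$th is at least $\kappa^k$. Hence some $i\in\mathcal V$ satisfies
$$P^k(i,\mathcal I_0)\ge2\kappa^k/3,\qquad\text{where }\mathcal I_0=\{j\in\mathcal V:\langle v_i,v_j\rangle>\kappa^k/3\}.$$

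Put $\eta=\kappa^k/(3k)$ and $\mathcal I_{l+1}=\{j\in\mathcal V:P(j,\mathcal I_l)\ge\eta\}$. Then $P^s(i,\mathcal I_l)\le\eta+P^{s-1}(i,\mathcal I_{l+1})$ for $s\ge1$, and so
$$P^k(i,\mathcal I_0)\le\kappa^k/3+\mathbf 1\{i\in\mathcal I_k\}.$$
It follows that $\mathcal I_k$ is nonempty, and hence so is every earlier $\mathcal I_l$.

Suppose that $q=2\theta/(\eta a)$ is less than $D^{-1/k}$. Let $|\mathcal I_l|\le D$, and take $\mathcal I'\subset\mathcal I_{l+1}$ with $|\mathcal I'|=\min\{|\mathcal I_l|,|\mathcal I_{l+1}|\}$. Then
$$\eta a|\mathcal I'|\le w(\mathcal I',\mathcal I_l)\le w(\mathcal I'\cup\mathcal I_l,\mathcal I'\cup\mathcal I_l)\le2\theta|\mathcal I_l|.$$
As $q<1$, this forces $|\mathcal I_{l+1}|\le q|\mathcal I_l|$. By induction $|\mathcal I_k|\le q^kD<1$, a contradiction. Thus $a\le2\theta D^{1/k}/\eta$, which is (4.1). ∎

### 4.3. Proof of Theorem 2.2

Each block will be a random spherical code used above channel capacity, in the sense of Shannon (1959). Take blocks of size $\lfloor m^{0.7}\rfloor$, the last possibly smaller, and let $k=\lceil2L\rceil+1$. Draw $v_1,\dots,v_m$ independently and uniformly from the unit sphere of $\mathbb R^k$. Given these vectors, set $W_i=v_i'G_{b(i)}$, with an independent $G_b\sim N(0,I_k)$ for each block.

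For $i\neq j$, the variable $(v_i'v_j)^2$ is $\operatorname{Beta}(1/2,(k-1)/2)$, which is stochastically smaller than $\operatorname{Beta}(1,(k-1)/2)$. Hence
$$\mathsf P(|v_i'v_j|\ge s)\le(1-s^2)^L\le m^{-s^2}\le m^{1/4-s}.$$
Since $\log(1-0.95^2)<-2$, with probability tending to one no pair has $|\sigma_{ij}|\ge0.95$. For $s\in\{0,0.01,\dots,0.94\}$, the number of $j\ne i$ in the block of $i$ with $|v_i'v_j|\ge s$ is binomial with mean at most $m^{0.95-s}$. By Chernoff's bound, with probability tending to one all these numbers are at most $m^{0.96-s}$. Fix vectors with both properties. Rounding $s$ down to the grid gives the asserted count.

Now let $u^2=2(1-\epsilon)L$. Decomposing $G_b$ along $v_i$ and its orthogonal complement gives
$$\mathsf P\Big(\max_i|W_i|\ge u\Big)\le2m^{0.3}\,\mathsf P\{\chi^2(k)\ge3.98L\}+m\,\mathsf P(|W_1|\ge u)\,\mathsf P\{\chi^2(k-1)\le3.98L-u^2\}.$$
Put $g(x)=x-1-\log x$. For $\epsilon<0.01$, Chernoff's bound shows that the right side is at most
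$$m^{0.3-g(1.99)+o(1)}+m^{\epsilon-g(0.99+\epsilon)+o(1)}.$$
Here $g(1.99)>0.301$ and $g(0.99)>0$, so both terms tend to zero for a small fixed $\epsilon>0$. Gaussian concentration then gives the bound on the expectation. ∎

### 4.4. Proof of Theorem 3.1

Let $Z_1,\dots,Z_m$ be centered and jointly normal with $\operatorname{Cov}(Z_i,Z_j)=\Gamma_{ij}$, so that $Z_i\sim N(0,I_d)$. Write $T_{ni}=(T_{ni}^2)^{1/2}$. For nonempty index sets $\mathcal I_1,\mathcal I_2$, which may coincide, define
$$P_T(u)=\mathsf P\Big(\max_{i\in\mathcal I_1}T_{ni}\ge u,\ \max_{i\in\mathcal I_2}T_{ni}\ge u\Big).$$
Define $P_Z(u)$ in the same way from the $\|Z_i\|$. The next comparison is proved in Section 4.5.

**Proposition 4.2.** *Under $H_0$ and* (C2), *there is a sequence $\delta_n=o(\sqrt L)$ such that, uniformly in $u$, $\mathcal I_1$ and $\mathcal I_2$,*
$$(1-o(1))P_Z(u+\delta_n)-m^{-3}\le P_T(u)\le(1+o(1))P_Z(u-\delta_n)+m^{-3}.$$

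We also need two lemmas. The calculation in the second parallels that of the error exponent for orthogonal signals [Gallager (1968)].

**Lemma 4.1.** *Under $H_0$,* (C1) *and* (C2), *$\max_i\max_{j\notin\mathcal B_i}\|\Gamma_{ij}\|\to0$.*

*Proof.* Otherwise, along a subsequence there are independent pairs $T_{ni}^2,T_{nj}^2$ with $\Gamma_{ij}\to\Gamma\ne0$. By Lyapunov's central limit theorem and the weak law of large numbers, they converge in law to $(\|Z\|^2,\|\tilde Z\|^2)$, where $Z,\tilde Z$ are jointly normal standard vectors with cross-covariance $\Gamma$. The two limits must be independent, but their covariance is $2\operatorname{tr}(\Gamma\Gamma')>0$. ∎

**Lemma 4.2.** *Let $W_1^*,\dots,W_s^*$ be jointly normal standard variables with common correlation $r$. If $\rho<1-r$, $2\le s=m^{\rho+o(1)}$ and $v\sim\sqrt{2L}$, then*
$$\mathsf P\Big(W_1^*\ge v,\ \max_{2\le j\le s}W_j^*\ge v\Big)=m^{-1-J+o(1)}.$$
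*Moreover, $J\le1-r-\rho$.*

*Proof.* Use (2.1) and condition on $\sqrt rG'=av$. The exceedances are then independent with probability $q=m^{-Q(a)+o(1)}$, locally uniformly in $a$, where $Q(a)=(1-a)_+^2/(1-r)$. The conditional probability of the event is $q\{1-(1-q)^{s-1}\}$, which is within a factor $4$ of $q\min(1,sq)$. By Laplace's method, the probability is $m^{-E+o(1)}$, where
$$E=\min_a\big\{a^2/r+Q(a)+(Q(a)-\rho)_+\big\}.$$
The function being minimized is convex. Its minimum is at $a=2r/(1+r)$ if $\rho\le(1-r)/(1+r)^2$, and at $a=1-\sqrt{(1-r)\rho}$ otherwise. In both cases $E=1+J$. Evaluating it at $a=r$ gives the last assertion. ∎

We turn to (3.1). Choose $u$ so that $\mathsf P(\|Z_1\|\ge u+\delta_n)=2L/m$. Then $u\sim\sqrt{2L}$, and Proposition 4.2 gives
$$L/m\le\mathsf P(T_{ni}\ge u)\le m^{-1+o(1)}.$$
In particular $e^{-\lambda_n(u^2)}\le1/m$, so by monotonicity it suffices to treat $y\ge u^2$. Discarding $\Lambda(r)$ changes both terms on the left of (3.1) by at most $m^{\xi-1+o(1)}$. We work with the remaining indices.

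Let $A_i=\{T_{ni}^2\ge y\}$, $p_i=\mathsf P(A_i)$, $\lambda=\sum p_i$ and $N=\sum\mathbf 1_{A_i}$. We use the following form of the Chen–Stein bound:
$$|\mathsf P(N=0)-e^{-\lambda}|\le\sum_i\sum_{j\in\mathcal B_i}p_ip_j+\sum_i\mathsf P\Big(A_i\cap\bigcup_{j\in\mathcal B_i\setminus\{i\}}A_j\Big).\tag{4.11}$$
To verify it, integrate over $[0,1]$ the identity
$$\frac d{dz}\big(e^{-\lambda z}\mathsf Ez^N\big)=e^{-\lambda z}\sum_i\big\{\mathsf E(\mathbf 1_{A_i}z^{N-1})-p_i\mathsf Ez^N\big\}.$$
If both exponents in the $i$th summand are replaced by the number of exceedances outside $\mathcal B_i$, the summand vanishes by independence. These replacements cost at most the right side of (4.11).

That right side decreases in $y$, so we now take $y=u^2$. Its first sum is at most $m^{\rho-1+o(1)}$.

Call $j\ne i$ a *strong neighbor* of $i$ if $\|\Gamma_{ij}\|>r/2$. For any other pair of distinct indices, the covariance matrix of $(Z_i,Z_j)$ has norm at most $1+r/2$. Proposition 4.2 then gives
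$$\mathsf P(A_i\cap A_j)\le m^{-2/(1+r/2)+o(1)}\le m^{-2+r+o(1)}.$$
These pairs contribute at most $m^{\rho-1+r+o(1)}\le m^{-J+o(1)}$ to (4.11).

It remains to treat the strong neighbors. For $|\mathcal I|=O(m^\rho)$, let $N_{\mathcal I}=\sum_{i\in\mathcal I}\mathbf 1_{A_i}$. We claim that
$$\mathsf E[N_{\mathcal I};N_{\mathcal I}\ge2]=\sum_{i\in\mathcal I}\mathsf P\Big(A_i\cap\bigcup_{j\in\mathcal I\setminus\{i\}}A_j\Big)\le|\mathcal I|\,m^{-1-J+o(1)}.\tag{4.12}$$
By Proposition 4.2, we may replace $A_i$ here by $\{\|Z_i\|\ge u-\delta_n\}$.

Take independent uniform unit vectors $\theta_i\in\mathbb R^d$, independent of the $Z_i$. For fixed $z\ne0$, the event $\theta_i'z\ge(1-1/L)\|z\|$ has probability $c_n=m^{-o(1)}$. So the sum in (4.12), after the replacement, is at most $c_n^{-2}\mathsf E[N';N'\ge2]$, where $N'$ counts the $i\in\mathcal I$ with
$$\theta_i'Z_i\ge v:=(1-1/L)(u-\delta_n).$$
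Given the $\theta_i$, the variables $\theta_i'Z_i$ are standard normal with correlations at most $r$. Let $N^*$ be the corresponding count when all correlations equal $r$. Then $\mathsf EN'=\mathsf EN^*$, and Slepian's inequality gives $\mathsf P(N'\ge1)\ge\mathsf P(N^*\ge1)$. Therefore
$$\mathsf E[N';N'\ge2]\le2\{\mathsf EN'-\mathsf P(N'\ge1)\}\le2\{\mathsf EN^*-\mathsf P(N^*\ge1)\}\le2\mathsf E[N^*;N^*\ge2].$$
Lemma 4.2 and monotonicity in $s$ prove (4.12).

Let $w^0_{ij}$ be the probability that $A_i$ occurs and $j$ is the smallest strong neighbor of $i$ for which $A_j$ occurs. Put $w_{ij}=w^0_{ij}+w^0_{ji}$. Then $w(\mathcal I,\mathcal I)$ is at most twice the left side of (4.12).

The unit vectors $v_i=(\|Z_i\|^2-d)/\sqrt{2d}$ in $L^2$ satisfy
$$\|\Gamma_{ij}\|^2/d\le\langle v_i,v_j\rangle=\operatorname{tr}(\Gamma_{ij}\Gamma_{ij}')/d\le\|\Gamma_{ij}\|^2.$$
By Lemma 4.1, Proposition 4.1 applies with $\kappa=r^2/(4d)$, $D=O(m^\rho)$ and any fixed even $k$. It gives $\sum w^0_{ij}\le m^{-J+o(1)}$. This bounds the remaining part of (4.11) and proves (3.1).

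For (3.2) we use Theorem 2.2(ii) of Liu, Shao, Shi and Xu (2026), with third moments. For $d\ge2$, under $H_0$ and (C2), it provides $c,C>0$ such that
$$\Big|\frac{\mathsf P(T_{ni}^2\ge x^2)}{\mathsf P\{\chi^2(d)\ge x^2\}}-1\Big|\le\frac{C(1+x)^3}{\sqrt n}\qquad\text{whenever }x\ge0\text{ and }(1+x)^3\le c\sqrt n.$$
It applies to $F_{n_1,n_2}$ as well. Hence $\lambda_n(y)=mF_{n_1,n_2}(y)\{1+O(\sqrt{L^3/n})\}$ for $y\le6L$, and both quantities are $O(1/m)$ for $y>6L$. Since $\lambda e^{-\lambda/2}$ is bounded, (3.2) follows from (3.1). ∎

### 4.5. Proof of Proposition 4.2

We use truncation and Lindeberg's method with a smooth maximum [Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013)]. For finer comparisons in the scalar case, see Wu, Guo and Zhou (2026) and the work cited there.

By a diagonal argument, it suffices to prove the proposition with $\delta=\eta\sqrt L$ in place of $\delta_n$, for each fixed $\eta>0$. We may assume that all means are zero. Put $\ell=\sqrt{L^3/n}$, which tends to zero.

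*Step 1: truncation.* Define
$$\zeta_{ik}=\begin{cases}n_1^{-1/2}\Sigma_i^{-1/2}X_k^i,&k\le n_1,\\ -n_1^{1/2}n_2^{-1}\Sigma_i^{-1/2}Y^i_{k-n_1},&k>n_1,\end{cases}\qquad\hat\zeta_{ik}=\zeta_{ik}\mathbf 1\{\sqrt L\|\zeta_{ik}\|\le1\}.$$
Then $\mathsf E\|\sqrt L\zeta_{ik}\|^3\le C\ell/n$ and $\sum_k\operatorname{Cov}(\zeta_{ik},\zeta_{jk})=\Gamma_{ij}$. Let $S_i^{(1)},S_i^{(2)}$ be the sums of the $\zeta_{ik}$ over the two samples. Put $S_i=S_i^{(1)}+S_i^{(2)}$ and $V_i=\sum_k\zeta_{ik}\zeta_{ik}'$. Hats denote the truncated versions, and $R_i$ is the number of $k$ with $\sqrt L\|\zeta_{ik}\|>1$.

Bennett's inequality bounds the probability of a deviation $x$ from the mean by $2(ev/x)^x$, for sums of independent terms bounded by one whose second moments add to at most $v$. For $R_i$ and the entries of $L\hat V_i$ we may take $v=C\ell$. For the coordinates of $\sqrt L\hat S_i^{(a)}$ we may take $v=L$. The means of $R_i$, $L(\hat V_i-I_d)$ and $\sqrt L\hat S_i^{(a)}$ are $O(\ell)$. Thus, for each fixed $0<\epsilon<1/2$, with probability $1-O(m^{-4})$ we have for all $i$
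$$R_i\le\epsilon^2L,\qquad\|\hat V_i-I_d\|\le\epsilon,\qquad\|\hat S_i^{(1)}\|+\|\hat S_i^{(2)}\|\le C\sqrt L,$$
where $C$ does not depend on $\epsilon$.

On this event $\theta'V_i\theta\ge1-\epsilon$ for unit vectors $\theta$. By the Cauchy–Schwarz inequality, $|\theta'(S_i-\hat S_i)|\le(R_i\,\theta'V_i\theta)^{1/2}$, and the same holds within each sample. In particular, $(\theta'S_i^{(a)})^2\le CL\,\theta'V_i\theta$. Insert these bounds into
$$T_{ni}=\max_{\|\theta\|=1}\frac{|\theta'S_i|}{\{\theta'V_i\theta-\sum_{a=1}^2(\theta'S_i^{(a)})^2/n_a\}^{1/2}}.$$
For small enough $\epsilon$ and large $n$, we obtain
$$T_{ni}\le\|\hat S_i\|+\delta/4,\qquad\text{and}\qquad T_{ni}\ge\|\hat S_i\|-\delta/4\ \text{ if }R_i=0.\tag{4.13}$$

*Step 2: replacement.* For $v\in\mathbb R$, let $\varphi(x)=(24/\eta)\{(1+\|x\|^2)^{1/2}-v\sqrt L\}$. For $z=(x_i,t_i)_{i\le m}\in(\mathbb R^{d+1})^m$ and $a=1,2$, define
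$$Q_a=\sum_{i\in\mathcal I_a}e^{\varphi(x_i)},\qquad \tilde Q_a=\sum_{i\in\mathcal I_a}e^{\varphi(x_i)-t_i},\qquad f_0=\frac1{1+Q_1^{-1}+Q_2^{-1}},\qquad f_a=f_0\frac{\tilde Q_a}{Q_a}.$$
Let $f$ be any of $f_0,f_1,f_2$. The derivatives of $\varphi$ of orders one to three are bounded. So are those of $\log f$ as a function of the four variables $\log Q_a,\log\tilde Q_a$. Let $\pi_i(z)$ be the total of the normalized weights of index $i$ in these four sums, so that $\sum_i\pi_i(z)=4$.

If $\max_i\|h_i\|\le1$ and $0\le s\le1$, then $f$ and the $\pi_i$ change by bounded factors between $z$ and $z+sh$. The chain rule and Hölder's inequality therefore give
$$\Big|\frac{d^3}{ds^3}f(z+sh)\Big|\le Cf(z)\sum_i\pi_i(z)\|h_i\|^3.$$
Likewise, the absolute values of all first and second partial derivatives of $f$ at $z$ add to at most $Cf(z)$. The constants do not depend on $v$, $m$ or the index sets.

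Let $g_{ik}$ be centered jointly normal vectors with the same covariances as the $\zeta_{ik}$, truncated in the same way. Consider the increments
$$h_k=\big(\sqrt L\hat\zeta_{ik},\ \mathbf 1\{\sqrt L\|\zeta_{ik}\|>1\}\big)_{i\le m},\qquad h_k^*=\big(\sqrt L\hat g_{ik},\ 0\big)_{i\le m}.$$
Each of their $m$ components has norm at most one and third absolute moment $O(\ell/n)$. By Hölder's inequality, the first moments and the mixed second moments of $h_k$ and $h_k^*$ differ entrywise by $O(\ell/n)$. Taylor's formula gives
$$|\mathsf Ef(z+h_k)-\mathsf Ef(z+h_k^*)|\le C(\ell/n)f(z)\le C'(\ell/n)\,\mathsf Ef(z+h_k^*).$$
Put $U=\sum_kh_k=(\sqrt L\hat S_i,R_i)_i$ and $U^*=\sum_kh_k^*$. Replacing the increments one at a time, and noting that $f_a(U^*)=f_0(U^*)$, we obtain
$$\mathsf Ef_a(U)=\{1+O(\ell)\}\,\mathsf Ef_0(U^*),\qquad a=0,1,2.\tag{4.14}$$
With $Z_i=\sum_kg_{ik}$, we have $U^*=(\sqrt LZ_i,0)_i$ outside an event of probability at most $Cmne^{-cn/L}=O(m^{-4})$.

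*Step 3: the two bounds.* For large $m$, the choice of $\varphi$ has two consequences. If both index sets contain an $i$ with $\|x_i\|\ge\sqrt L(v+\delta/4)$, then $f_0\ge1-m^{-4}$. The indices with $\|x_i\|<\sqrt L(v-\delta/4)$ contribute at most $m^{-4}$ in total to $Q_a$. Since $f_0\le\min(1,Q_1,Q_2)$, the upper bound follows from (4.13) and (4.14) with $v=u-\delta/2$.

For the lower bound take $v=u+\delta/2$. Let $q_a$ be the fraction of $Q_a(U)$ contributed by indices with $R_i=0$. Then $f_0(U)-f_a(U)\ge(1-e^{-1})(1-q_a)f_0(U)$ for $a=1,2$, so (4.14) gives
$$\mathsf E[f_0(U)\min(q_1,q_2)]\ge(1-o(1))\,\mathsf Ef_0(U^*)\ge(1-o(1))P_Z(u+\delta)-O(m^{-4}).$$
The variable on the left is at most $\min(1,q_1Q_1,q_2Q_2)$. It is therefore at most $m^{-4}$, unless each index set contains an $i$ with $R_i=0$ and $\|\hat S_i\|\ge u+\delta/4$. Whenever (4.13) holds, such an index has $T_{ni}\ge u$. This proves the lower bound. ∎

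### 4.6. Proof of Theorem 3.2

Proposition 4.2, applied to one statistic and standard normal data, shows that $y_n(\alpha)\sim2L$. By (C1) and Lemma 4.1, the first coordinates of the $Z_i$ with $i\notin\Lambda(r)$ form an array of $(1-o(1))m$ variables satisfying (S). Each is at most the corresponding $\|Z_i\|$.

Apply Proposition 4.2 with $\mathcal I_1=\mathcal I_2=\{1,\dots,m\}$. The first assertion follows from (2.3) with $x=1$. The second follows from (2.2) and Gaussian concentration. ∎

### 4.7. Proof of Theorem 3.3

In the *vector block model*, both populations have the form (2.1) with independent $G'_b,G_i\sim N(0,I_d)$. Then $\Gamma_{ij}=rI_d$ for distinct indices in one block, and different blocks are independent. Conditions (C1) and (C2) hold with $\Lambda(r)$ empty, and $\lambda_n=mF_{n_1,n_2}$. Put $\lambda=-\log(1-\alpha)$, so that each statistic exceeds $y_n(\alpha)$ with probability $\lambda/m$.

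(i) By (3.1), only the lower bound on $\alpha-\mathsf P(\Phi^*_\alpha=1)$ is needed.

Suppose first that $J\le1-\xi$, and use the vector block model. Let $N_b$ count the exceedances in block $b$. Since $\mathsf P(N_b\ge1)=\mathsf EN_b-\mathsf E(N_b-1)_+$,
$$\log\mathsf P(\Phi^*_\alpha=0)=\sum_b\log\{1-\mathsf P(N_b\ge1)\}=-\lambda+\sum_b\mathsf E(N_b-1)_++O(m^{\rho-1}).$$
Now $\mathsf E(N_b-1)_+\ge\frac12\mathsf E[N_b;N_b\ge2]$. Expand this expectation as in (4.12). Then apply the lower bound of Proposition 4.2, followed by Lemma 4.2 for the first coordinates in each full block. This gives
$$\sum_b\mathsf E(N_b-1)_+\ge m^{-J+o(1)}.$$
The remainder $O(m^{\rho-1})$ is negligible because $J\le1-r-\rho$. Hence $\mathsf P(\Phi^*_\alpha=0)\ge(1-\alpha)(1+m^{-J+o(1)})$.

If $J>1-\xi$, then $\xi>0$. Take $m-\lceil m^\xi\rceil$ independent $N(0,I_d)$ vectors and duplicate $\lceil m^\xi\rceil$ of them. The conditions again hold, and
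$$\mathsf P(\Phi^*_\alpha=0)=(1-\lambda/m)^{m-\lceil m^\xi\rceil}=(1-\alpha)\{1+(\lambda+o(1))m^{\xi-1}\}.$$

(ii) Use the vector block model. The lower bounds are given by Theorem 3.2. There is a set of $m^{o(1)}$ unit vectors $\theta$ such that $\max_\theta\theta'z\ge(1-1/L)\|z\|$ for all $z\in\mathbb R^d$. For each $\theta$, the variables $\theta'Z_i$ follow (2.1).

A union bound, the equality case of (2.3) and Proposition 4.2 therefore give
$$\mathsf P\Big(\max_iT_{ni}\ge(x+o(1))\sqrt{2L}\Big)\le m^{-I(x)+o(1)}+m^{-3},\qquad\beta(r,\rho)<x\le1.$$
Here $0<I(x)\le J<1$, because $(\sqrt\rho-\sqrt{1-r})^2\le\rho-(1-r)<r$. Taking $x=1$ gives the size. Letting $x$ decrease to $\beta(r,\rho)$ gives the convergence in probability. ∎
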